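# Eight is the critical dimension for the step count of two-site Lloyd iteration on symmetric convex bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider exact two-site Lloyd iteration for the uniform law on a centrally symmetric convex body in $\mathbb R^n$, $n\ge3$. Decrease of the error allows $O(\varepsilon^{-2})$ steps of size at least $\varepsilon$. We show that for $n\le7$ the exponent drops below two, for every such body and every initial pair, with no smoothness assumption. For $n\ge8$ no smaller exponent is valid, even among positively curved $C^2$ bodies near the ball. For symmetric $C^M$ bodies, $M\ge2$, the optimal exponent is $\min\{2,\,1+2(n-2)/(n+2M)\}$. We also show that every continuum of stationary pairs of every symmetric $C^2$ body has constant error if and only if $n\le8$. The upper bounds for nonsmooth bodies rest on an $L^1$ smoothing estimate for the Radon transform of a convex function. The examples use random signs to invert the cosine transform in the uniform norm at almost its $L^2$ cost.

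## 1 The question and the result

Let $n\ge3$, let $K=-K\subset\mathbb R^n$ be a convex body with radial function $\rho$, and let $X$ be uniform on $K$. An orbit starts from two distinct sites in $K$. The ordinary Lloyd rule cuts $K$ along their bisector and replaces each site by the centroid of its cell. The equal-mass rule uses instead the cheapest division into cells of equal volume, for squared distance. Write $Y_j\in\mathbb R^{2n}$ for the ordered pair after $j$ updates. The error of a pair is the expected squared distance from $X$ to the nearer site.

The paper [10] constructs smooth bodies on which an orbit never settles. Its steps tend to zero, but their sum diverges. We ask how much movement the shape of a convex body can sustain. For $0<\varepsilon\le1$ put

$$N(\varepsilon)=\#\{j:|Y_{j+1}-Y_j|\ge\varepsilon\},\qquad T(\varepsilon)=\min\{j:|Y_{j+1}-Y_j|<\varepsilon\}.$$

The usual tolerance test stops the algorithm at time $T(\varepsilon)\le N(\varepsilon)$. A step of size $\varepsilon$ lowers the error by order $\varepsilon^2$, which gives $N(\varepsilon)=O(\varepsilon^{-2})$. Does convexity force a better exponent? The answer changes between dimensions seven and eight. The three theorems below hold for both rules.

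**Theorem 1 (Critical dimension).**

*(a) Let $3\le n\le7$ and*

$$\bar\alpha(n)=1+\frac{2(n-1)(n-2)}{n^2+2n-2}<2 .$$

*For every centrally symmetric convex body $K\subset\mathbb R^n$ and every $a>\bar\alpha(n)$, all orbits satisfy $N(\varepsilon)\le C\varepsilon^{-a}$, with $C=C(K,a)$.*

*(b) Let $n\ge8$ and $a<2$. Some centrally symmetric convex body in $\mathbb R^n$ has a nonempty open set of initial pairs for which $T(\varepsilon)\ge\varepsilon^{-a}$ for all small $\varepsilon$.*

Part (b) is the case $M=2$ of the next result. By a *$C^M$ near-ball* we mean a centrally symmetric convex body with positive principal curvatures whose radial function is $C^M$ and can be chosen as close to $1$ in $C^M(\mathbb S^{n-1})$ as we wish.

**Theorem 2 (Sharp exponent).** *Fix integers $n\ge3$ and $M\ge2$, and put*

$$\alpha(n,M)=\min\Big\{2,\ 1+\frac{2(n-2)}{n+2M}\Big\}.$$

*(a) If $K$ is a centrally symmetric convex body with $\rho\in C^M$, all orbits satisfy $N(\varepsilon)\le C\varepsilon^{-\alpha(n,M)}$, with $C=C(K,M)$.*

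*(b) For every $a<\alpha(n,M)$, some $C^M$ near-ball has a nonempty open set of initial pairs for which $T(\varepsilon)\ge\varepsilon^{-a}$ for all small $\varepsilon$.*

| $n$ | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|
| optimal exponent, $C^2$ bodies | 9/7 | 3/2 | 5/3 | 9/5 | 21/11 | 2 |
| upper exponent, all bodies | 17/13 | 17/11 | 19/11 | 43/23 | 121/61 | 2 |

A bound $N(\varepsilon)\le C\varepsilon^{-a}$ with $a>1$ makes the $i$th largest step $O(i^{-1/a})$. The first $J$ steps then have total length $O(J^{1-1/a})$. On a $C^\infty$ body every $a>1$ is allowed. So on the bodies of [10], where the total length can be infinite, it grows more slowly than every power of $J$.

The cluster set in [10] is a continuum of stationary pairs, all with the same error. In low dimension every stationary continuum has this property.

**Theorem 3 (Stationary continua).** *Let $n\ge3$ and $M\ge2$.*

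*(a) Let $K$ be a centrally symmetric convex body. Suppose that $n\le7$, or that $\rho\in C^M$ and $n\le2M+4$. Then the errors of the stationary pairs form a Lebesgue null set. In particular, the error is constant on each connected set of stationary pairs.*

*(b) If $n>2M+4$, some $C^M$ near-ball has a continuum of stationary pairs whose errors fill a nondegenerate interval.*

Two points remain open for bodies that are not $C^2$. For $3\le n\le7$ we only place the optimal exponent between the two rows of the table. For $n=8$ we do not know whether the conclusion of Theorem 3(a) holds.

### Relation to earlier results

The general bounds we know correspond to the exponent two. Square summability of the steps appears in the analysis of the generalized power method by Journée, Nesterov, Richtárik and Sepulchre [8]. It also follows from the descent inequalities of Portales, Cazelles and Pauwels [13, Sec. 3]. For finite data, Pokojovy, Jobe and Lacoste-Julien [12] obtain the corresponding $O(1/t)$ rate for the smallest decrease of the error. The convergence theorems of [13] need a globally subanalytic density, and [10] shows that they do not extend to smooth convex bodies. We know of no earlier improvement of the exponent for general symmetric convex bodies.

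Petty [11] showed that the centroid body of a convex body is $C^2$. We need much higher regularity of its support function, in an averaged sense. Known averaged estimates for convex bodies, such as that of Brandolini, Hofmann and Iosevich [3], are in $L^2$. Here $L^2$ methods lead to $(n+5)/2$ derivatives. We need more than $n-1$, so they just fail at $n=7$. Lemma 6 gains a further $1/(2n-2)$ derivatives in $L^1$, up to an arbitrarily small loss. It uses the logarithmic Laplace transform. Integrating the Hessian determinant of this transform is an idea of Klartag [9]. Bounding its derivatives by log-concave moments follows Bubeck and Eldan [5].

The count of near-critical values in Section 4 is Yomdin's method [16, 17], adapted to integral bounds in the spirit of Bourgain, Korobkov and Kristensen [2]. The nested examples descend from Whitney's function [15]. Recursive constructions also appear in recent work on finding stationary points of general objectives in fixed dimension [6]. The random signs are used as by Salem and Zygmund [14].

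**How the argument arose.** In [10], a prescribed function $H(u)=\mathbb E|u\cdot X|$ is realized by inverting the cosine transform in $C^\infty$, where derivatives need not be counted. Counting them explains the threshold. Convexity supplies roughly two derivatives, and the transform adds $(n+2)/2$. Sard's theorem on $\mathbb S^{n-1}$ requires $n-1$. These numbers agree at $n=8$. Two obstacles separate this count from a proof. The second derivatives of a convex function are only measures, and the full gain of the transform holds only in $L^2$. Sections 3 and 5 deal with them.

Throughout, $d=n-1$. Constants $c,C$ may depend on the body and on fixed auxiliary choices. They never depend on the orbit or on a scale parameter.

## 2 From a pair of sites to a direction

Write $Y_j=(y_j^+,y_j^-)$. Let $u_j$ be the direction of $y_j^+-y_j^-$, and let $\{x\cdot u_j=t_j\}$ be the bisector. Put

$$p(u,t)=\mathbb P(X\cdot u>t),\qquad v(u,t)=\mathbb E[X;\,X\cdot u>t],$$

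and let $p_j,v_j$ be their values at $(u_j,t_j)$. Both functions are Lipschitz, since the density is bounded and has bounded support. Because $\mathbb EX=0$, the ordinary update is

$$y_{j+1}^+=\frac{v_j}{p_j},\qquad y_{j+1}^-=-\frac{v_j}{1-p_j}. \tag{1}$$

As in [10, Sec. 2], we have $p(u,0)=1/2$ and

$$2v(u,0)=\nabla H(u)=H(u)u+\nabla_SH(u).$$

In particular $\nabla H$ is Lipschitz on the sphere. The next lemma shows that every orbit becomes antipodal at a geometric rate.

**Lemma 4.** *Let $\theta=n/(n+1)$. Every ordinary orbit satisfies $|t_j|\le C|t_0|\theta^j$ and*

$$Y_{j+1}=\big(\nabla H(u_j),-\nabla H(u_j)\big)+O(|t_j|),\qquad u_{j+1}=\frac{\nabla H(u_j)}{|\nabla H(u_j)|}+O(|t_j|). \tag{2}$$

*Every equal-mass orbit satisfies (2) without error terms.*

*Proof.* For small $|t_j|$, formula (2) follows from (1) and the Lipschitz bounds. Otherwise it holds because all its terms are bounded. For the equal-mass rule, the difference of the two costs is an affine function of $x\cdot u_j$. The optimal cut is therefore at the median of $X\cdot u_j$, which is zero.

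To bound $t_j$, put $Z=X\cdot u_j$ and $I(t)=\mathbb E(Z-t)_+$. Then $I(t)$ is proportional to the volume of $\{(x,s):x\in K,\ t\le s\le x\cdot u_j\}$. These sets are parallel sections of a convex set in $\mathbb R^{n+2}$. By Brunn's theorem, $I^{1/(n+1)}$ is concave where it is positive. Inside the range of $Z$ this gives

$$\frac{d}{dt}\mathbb E[Z\mid Z>t]=\frac{d}{dt}\Big(t-\frac{I}{I'}\Big)=\frac{II''}{(I')^2}\in[0,\theta].$$

By symmetry the derivative of $\mathbb E[Z\mid Z<t]$ lies in the same interval. The average of the two conditional means vanishes at $t=0$.

By (1) the new sites lie on $\mathbb Ru_{j+1}$, so their midpoint is $t_{j+1}u_{j+1}$. Put $\gamma_j=u_j\cdot u_{j+1}$. Projecting the midpoint on $u_j$ gives

$$\gamma_j|t_{j+1}|\le\theta|t_j|.$$

It remains to bound the products of the $\gamma_j$ from below. Each factor is at least $c$. Indeed $y_{j+1}^+\cdot u_j\ge H(u_j)$ when $t_j\ge0$, and the other case is symmetric.

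Put $S=\mathbb E|X|^2$ and $B_j=|v_j|^2/(p_j(1-p_j))$. The sites $Y_{j+1}$ have cost $S-B_j$ with the cells of step $j$. Their cost is no larger with the cells of step $j+1$. With the latter cells, the least cost of two sites on $\mathbb Ru_{j+1}$ is $S-\gamma_{j+1}^2B_{j+1}$. Hence $B_j\le\gamma_{j+1}^2B_{j+1}$, and

$$\gamma_2^2\cdots\gamma_j^2\ge B_1/B_j\ge B_1/S .$$

The sites $y_1^\pm$ lie in $K$ on opposite rays, so $t_1u_1\in K/2$. On the compact set of pairs $(u,t)$ with $tu\in K/2$, we have $0<p<1$ and $v\cdot u>0$. Thus $B_1\ge c$. □

## 3 From convexity to a regular moment

We say that $H$ has *order $r$* if $H=\sum_{k\ge0}H_k$ on $\mathbb S^d$, where the $H_k$ are smooth and

$$\|H_k\|_{W^{m,1}}\le C_m2^{k(m-r)}\quad(m=0,1,2,\dots),\qquad \|H_k\|_{C^i}\le C2^{k(i-2)}\quad(i=0,1). \tag{3}$$

**Proposition 5.** *For every centrally symmetric convex body, $H$ has order $r$ whenever*

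$$r<2+\frac{n^2}{2(n-1)} .$$

*If $\rho\in C^M$, then $H$ has order $M+(n+2)/2$.*

Call a Schwartz function $b$ on $\mathbb R$ *admissible* if $\hat b$ is supported in $\{1/2\le|\sigma|\le2\}$. Its derivatives are admissible, and it has admissible primitives of every order. For bounded compactly supported $g$ on $\mathbb R^d$ and $\lambda\ge2$, put

$$A_\lambda^bg(\omega,t)=\int\lambda\,b\big(\lambda(\omega\cdot x-t)\big)\,g(x)\,dx .$$

This is the part of the Radon transform of $g$ at frequency $\lambda$. We take its norms on $\mathbb S^{d-1}$ times a fixed bounded interval. It is bounded uniformly in $\lambda$. Its Fourier transform in $t$ is $\hat b(-\sigma/\lambda)\hat g(\sigma\omega)$. Plancherel's theorem and polar coordinates give, for every integer $m\ge0$,

$$\|A_\lambda^bg\|_{L^1}\le C\|A_\lambda^bg\|_{L^2}\le C\lambda^{-(d-1)/2-m}\|g\|_{W^{m,2}} . \tag{4}$$

**Lemma 6 (Radon transform of a convex function).** *Let $d\ge2$, let $\varphi$ be convex and Lipschitz on $\mathbb R^d$, let $\chi\in C_c^\infty(\mathbb R^d)$, and let $b$ be admissible. For every $s<(d+1)^2/(2d)$,*

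$$\|A_\lambda^b(\chi\varphi)\|_{L^1}\le C\lambda^{-s}.$$

*Proof.* We split $\varphi$ into a smooth convex function and a small remainder. Let $D$ be a closed ball containing $\operatorname{supp}\chi$ in its interior, and let $L$ be a Lipschitz constant of $\varphi$. For $0<\tau\le1/2$ define

$$\varphi^*(p)=\max_{z\in D}\big(p\cdot z-\varphi(z)\big),\qquad \varphi_\tau(x)=\tau\log\int_{|p|\le L+1}e^{(p\cdot x-\varphi^*(p))/\tau}\,dp .$$

For $x\in D$, the function $p\mapsto p\cdot x-\varphi^*(p)$ is uniformly Lipschitz. It is at most $\varphi(x)$, with equality at any subgradient of $\varphi$ at $x$. Restricting the integral to a ball of radius $\tau$ about that subgradient gives the lower half of the estimate

$$|\varphi_\tau-\varphi|\le C\tau\log(1/\tau)\quad\text{on }D,$$

and the upper half is immediate.

Let $P_x$ be a random vector with density proportional to the integrand. It is bounded and log-concave. We have $\nabla\varphi_\tau=\mathbb EP_x$ and $D^2\varphi_\tau=\tau^{-1}\operatorname{Cov}P_x$. Thus $\varphi_\tau$ is convex, $|\nabla\varphi_\tau|\le L+1$, and $\|D^2\varphi_\tau\|\le C/\tau$.

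*The remainder.* Put $e=\chi(\varphi-\varphi_\tau)$. The Laplacians of $\varphi$ and $\varphi_\tau$ are positive measures. Their masses on $D$ are bounded, because the gradients are. So $\Delta e$ has bounded total variation, and

$$\int|\nabla e|^2=-\int e\,d(\Delta e)\le C\tau\log(1/\tau).$$

By (4) with $m=1$,

$$\|A_\lambda^be\|_{L^1}\le C\lambda^{-(d+1)/2}\big(\tau\log(1/\tau)\big)^{1/2}. \tag{5}$$

*The smooth part.* Let $\Gamma=I+D^2\varphi_\tau$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_d\ge1$. For a fixed unit vector $\omega$ put

$$V=\frac{\Gamma^{-1}\omega}{\omega\cdot\Gamma^{-1}\omega},\qquad \mathcal Lg=-\operatorname{div}(gV),\qquad f=\Delta(\chi\varphi_\tau).$$

Note that $V\cdot\omega=1$. Integrate by parts once with $\Delta$, and then $d-1$ times with $V\cdot\nabla$. If $\tilde b$ is the admissible primitive of $b$ of order $d+1$, this gives

$$A_\lambda^b(\chi\varphi_\tau)(\omega,t)=\lambda^{-d-1}\int\lambda\,\tilde b\big(\lambda(\omega\cdot x-t)\big)\,\mathcal L^{d-1}f(x)\,dx. \tag{6}$$

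We claim the pointwise bound

$$|\mathcal L^{d-1}f|\le C\gamma_1\,\big(\tau\,\omega\cdot\Gamma^{-1}\omega\big)^{-(d-1)/2}. \tag{7}$$

Fix $x_0\in D$, put $E=\Gamma(x_0)^{-1/2}$, and substitute $x=x_0+\tau^{1/2}Ey$. The $y$-derivatives of $\varphi_\tau/\tau$ at zero are the cumulants of $\tau^{-1/2}EP_{x_0}$. This vector is log-concave, and its covariance is $ED^2\varphi_\tau(x_0)E\preceq I$. Every centered log-concave real variable satisfies $\mathbb E|Z|^m\le C_m(\mathbb EZ^2)^{m/2}$ [4, Sec. 2.4]. So the cumulants of each order $m\ge2$ are bounded in terms of $m$ and $d$ alone.

It follows that the matrix field

$$\hat\Gamma(y)=E\,\Gamma(x)\,E=E^2+D_y^2(\varphi_\tau/\tau)$$

equals $I$ at zero and has bounded derivatives of each order there. In the coordinates $y$, the vector field $V$ becomes

$$\frac{\hat\Gamma^{-1}\hat\omega}{\hat\omega\cdot\hat\Gamma^{-1}\hat\omega},\qquad \hat\omega=\tau^{1/2}E\omega .$$

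Its value and derivatives at zero are therefore $O(1/|\hat\omega|)$. Those of $\Gamma=E^{-1}\hat\Gamma E^{-1}$ are $O(\gamma_1)$. Since $\|\tau^{1/2}E\|\le1$, the same bound $O(\gamma_1)$ holds for

$$f=\chi\Delta\varphi_\tau+2\nabla\chi\cdot\nabla\varphi_\tau+\varphi_\tau\Delta\chi .$$

Divergence is unchanged by an affine change of coordinates, and $|\hat\omega|^2=\tau\,\omega\cdot\Gamma(x_0)^{-1}\omega$. The Leibniz rule now gives (7) at $x_0$.

Next we average (7) over $\omega$. Let $\mathcal E=\{\xi:\xi\cdot\Gamma^{-1}\xi\le1\}$ and $0<\zeta<1$. In principal axes, $\mathcal E$ lies in the box $|\xi_i|\le\gamma_i^{1/2}$, and $|\xi|\ge|\xi_1|^{1-\zeta}|\xi_2|^\zeta$. Hence

$$\int_{\mathbb S^{d-1}}(\omega\cdot\Gamma^{-1}\omega)^{-(d-1)/2}d\omega=(d-1)\int_{\mathcal E}\frac{d\xi}{|\xi|}\le C\gamma_1^{\zeta/2}(\gamma_2\cdots\gamma_d)^{1/2}\le C\tau^{-\zeta}\gamma_2\cdots\gamma_d .$$

The factor $\gamma_1$ in (7) completes this product to $\det\Gamma$. That is the Jacobian of $x\mapsto x+\nabla\varphi_\tau(x)$, which maps $D$ injectively into a fixed ball. So $\int_D\det\Gamma\le C$. Integrating the absolute value of (6) in $t$ and $\omega$ gives

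$$\|A_\lambda^b(\chi\varphi_\tau)\|_{L^1}\le C\lambda^{-d-1}\tau^{-(d-1)/2-\zeta}. \tag{8}$$

Take $\tau=\lambda^{-(d+1)/d}$. Apart from the logarithm and the factor $\tau^{-\zeta}$, both (5) and (8) become $C\lambda^{-(d+1)^2/(2d)}$. Choose $\zeta$ small. □

*Proof of Proposition 5.* Let $\mathcal Cq(u)=\int|u\cdot v|\,q(v)\,dS(v)$ be the cosine transform. Polar integration gives Petty's formula

$$H=\frac{\mathcal C(\rho^{n+1})}{(n+1)|K|}. \tag{9}$$

Split the integral by a finite smooth partition of unity whose members are supported in open hemispheres. Rotate one hemisphere to $\{v_n>0\}$ and substitute $v=(x,1)/\sqrt{1+|x|^2}$. The corresponding term becomes

$$G(u)=\int|u\cdot(x,1)|\,g(x)\,dx,\qquad g=\chi\varphi^{-n-1}.$$

Here $\chi\in C_c^\infty(\mathbb R^d)$, and $\varphi(x)=\|(x,1)\|_K$ is convex, Lipschitz and bounded below by a positive constant. The function $G$ is linear near the two poles. After a smooth cutoff, it suffices to obtain (3) for $G(\omega,-t)$, with $\omega\in\mathbb S^{d-1}$ and $t$ bounded. The smooth remainder joins the term $k=0$.

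A dyadic partition of unity in frequency gives

$$|t|=b_0(t)+\sum_{k\ge1}2^{-k}b(2^kt),$$

with $b_0$ smooth and $b$ admissible. The $k$th piece of $G$ is $\lambda^{-2}A_\lambda^bg$, where $\lambda=2^k$. Each of its partial derivatives of order $m$ in $(\omega,t)$ has the form $\pm\lambda^{m-2}A_\lambda^{b^{(m)}}(x^\beta g)$. This gives the uniform bounds in (3). The monomial $x^\beta$ can be absorbed in $\chi$. So the integral bounds reduce to

$$\|A_\lambda^b(\chi\varphi^{-n-1})\|_{L^1}\le C\lambda^{2-r}$$

for each $\chi$ and each admissible $b$.

If $\rho\in C^M$, this is (4), with $r=2+M+(d-1)/2$. In general, for large $L$ the function $z\mapsto z^{-n-1}+Lz$ is increasing, convex and Lipschitz on the range of $\varphi$. Thus

$$\varphi^{-n-1}=(\varphi^{-n-1}+L\varphi)-L\varphi$$

is a difference of convex Lipschitz functions, and Lemma 6 applies to each. □

## 4 Counting the large steps

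We use Yomdin's theorem on polynomials ([16]; [17, Ch. 1]). Let $P$ have degree less than $m$, let $Q\subset\mathbb R^d$ be a cube of side $\delta$, and let $\gamma>0$. Then $P(\{x\in Q:|\nabla P(x)|\le\gamma\})$ is covered by $C(d,m)$ intervals of length $\gamma\delta$.

**Lemma 7.** *Suppose that $H$ has order $r>d$. For $0<\varepsilon\le1$, the set $H(\{|\nabla_SH|\le\varepsilon\})$ is covered by $C\varepsilon^{-1-(d-1)/(r-1)}$ intervals of length $\varepsilon^2$.*

*Proof.* Work in one of finitely many charts, each identified with the unit cube. A dyadic cube $Q$ of generation $k$ has side $2^{-k}$ and satisfies the Sobolev inequality

$$\sup_Q|f|\le C\sum_{i\le d}2^{k(d-i)}\|D^if\|_{L^1(Q)}.$$

Summing over the cubes of generation $k$ and using (3), we get

$$\sum_Q\sup_Q|D^iH_l|\le C_i\,2^{kd}\,2^{l(i-r)}\qquad(l\le k). \tag{10}$$

Let $k_0,k_1\ge0$ be the least integers with $2^{-k_0(r-1)}\le\varepsilon$ and $2^{-k_1}\le\varepsilon$. Since $r>2$, we have $k_0\le k_1$. Fix $0<\zeta<r-d$. Select every cube of generation $k_0$. Select a cube of generation $k\in(k_0,k_1]$ when

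$$\sup_Q\big(2^k|H_k|+|\nabla H_k|\big)>\varepsilon\,2^{-\zeta(k-k_0)} .$$

The number of selected cubes of generation $k$ is at most

$$C\varepsilon^{-1}2^{k(d+1-r)}2^{\zeta(k-k_0)} .$$

This follows from (10) when $k>k_0$, and from the definition of $k_0$ otherwise.

Fix an integer $m>r$. For a cube $Q$ of generation $k$, let $P_Q$ be the Taylor polynomial of degree $m-1$ of $H_{\le k}=\sum_{l\le k}H_l$ at its center. Put $E_Q=2^{-k(m-1)}\sup_Q|D^mH_{\le k}|$. By (10), the sum of $2^{-k}E_Q$ over generation $k$ is at most $C2^{k(d-r)}$.

Suppose that $|\nabla_SH|\le\varepsilon$ at $x$. Let $Q$ be a selected cube containing $x$ whose generation $k$ is largest. The tail $H-H_{\le k}$ has value $O(\varepsilon2^{-k})$ and gradient $O(\varepsilon)$ at $x$. For the terms up to $k_1$ this follows from the selection rule, and for the later terms from (3). Hence

$$|\nabla P_Q(x)|\le C(\varepsilon+E_Q),\qquad |H(x)-P_Q(x)|\le C(\varepsilon+E_Q)2^{-k}.$$

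By Yomdin's theorem, the values $H(x)$ assigned to $Q$ lie in $C$ intervals of length $(\varepsilon+E_Q)2^{-k}$. Over all selected cubes, the total length is at most

$$C\sum_{k\ge k_0}2^{k(d-r)}2^{\zeta(k-k_0)}\le C\varepsilon^{(r-d)/(r-1)} .$$

Each interval has length at least $\varepsilon^2/2$. Subdividing them proves the lemma. □

*Proof of Theorems 1(a) and 2(a).* Put $h_j=H(u_j)$ and $g_j=|\nabla_SH(u_j)|$. Convexity and homogeneity give $H(w)\ge\nabla H(u)\cdot w$. By Lemma 4,

$$h_{j+1}\ge\sqrt{h_j^2+g_j^2}-C\theta^j\ge h_j+cg_j^2-C\theta^j .$$

Choose $J=O(1+\log(1/\varepsilon))$ so that the last terms, summed over $j\ge J$, total at most $c\varepsilon^2/2$. If $J\le i<j$ and $g_i\ge\varepsilon$, then $h_j-h_i\ge c\varepsilon^2/2$. Thus $\#\{j:g_j\ge\varepsilon\}\le C\varepsilon^{-2}$ in every dimension.

If $H$ has order $r>d$, the same separation and Lemma 7 give

$$\#\{j:\varepsilon\le g_j<2\varepsilon\}\le C\varepsilon^{-1-(d-1)/(r-1)} .$$

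Summing over $\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives this bound for $\#\{j:g_j\ge\varepsilon\}$. By (2) and the Lipschitz continuity of $\nabla H$,

$$|Y_{j+2}-Y_{j+1}|\le C|u_{j+1}-u_j|+C\theta^j\le C(g_j+\theta^j).$$

So both bounds pass to $N(\varepsilon)$.

Now apply Proposition 5. The number $2+n^2/(2n-2)$ exceeds $d$ for $n\le7$. As $r$ increases to it, the exponent decreases to $\bar\alpha(n)$. The order $M+(n+2)/2$ exceeds $d$ when $n<2M+4$, and then gives $\alpha(n,M)$. In the remaining cases $\alpha(n,M)=2$. □

## 5 From nested bumps to a convex body

From now on $M\ge2$ and $r=M+(n+2)/2$. On spherical harmonics of even degree $\ell$, the transform $\mathcal C$ is multiplication by a nonzero number of size comparable to $(1+\ell)^{-(n+2)/2}$ [7, Sec. 3.4]. Consequently,

$$\mathcal C:W^{m,2}_{\rm even}(\mathbb S^d)\to W^{m+(n+2)/2,\,2}_{\rm even}(\mathbb S^d)\quad\text{is an isomorphism for all real }m\ge0. \tag{11}$$

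To keep a perturbed ball convex we need a uniform bound on $\mathcal C^{-1}$. Signs provide it at almost the same cost.

Let $B$ be the open unit ball of $\mathbb R^d$. Fix a dilated stereographic chart that identifies $3B$ with a cap well inside a hemisphere. This chart is conformal. A function compactly supported in $3B$ will be regarded as an even function on the sphere, vanishing off the cap and its antipode.

**Lemma 8 (Signs).** *Fix $w\in C_c^\infty(B)$ and $s>r$. For any disjoint balls $o_i+\delta B\subset B$ there are signs $\sigma_i$ such that*

$$\Big\|\mathcal C^{-1}\sum_i\sigma_i\,w\Big(\frac{\cdot-o_i}{\delta}\Big)\Big\|_{C^M}\le C\delta^{-s}.$$

*The constant does not depend on $\delta$ or on the balls.*

*Proof.* Call the rescaled bumps $w_i$, and fix $r<s'<s$. If $\sum c_i^2=1$, disjointness gives

$$\Big\|\sum c_iw_i\Big\|_{W^{m,2}}\le C\delta^{d/2-m}$$

for integers $m\ge0$. Interpolation extends this to real $m$. Take $m=s'+d/2$, and use (11) and the Sobolev embedding. We obtain

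$$\Big\|\mathcal C^{-1}\sum c_iw_i\Big\|_{C^M}\le C\delta^{-s'}.$$

In the same way the $C^{M+1}$ norm is at most $C\delta^{-s'-1}$.

Let $\partial$ be a product of at most $M$ of the standard rotation fields. Taking the supremum over $(c_i)$ shows that

$$\sum_i|\partial\,\mathcal C^{-1}w_i(u)|^2\le C\delta^{-2s'}$$

at every $u$. For independent uniform signs, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum\sigma_i\,\partial\,\mathcal C^{-1}w_i(u)\Big|>A\delta^{-s}\Big)\le2\exp\big(-cA^2\delta^{-2(s-s')}\big).$$

There are at most $\delta^{-d}$ balls, so $\mathcal C^{-1}\sum\sigma_iw_i$ always has $C^{M+1}$ norm at most $C\delta^{-s'-1-d/2}$. It therefore suffices to control the derivatives on a $\delta^{1+d/2}$-net. Such a net has polynomially many points in $1/\delta$. The union bound succeeds for a large $A$ independent of $\delta$. □

We need a construction that works for every choice of signs. A *pattern* consists of disjoint closed balls $B_i=o_i+\kappa\bar B\subset B$, $1\le i\le\nu$, and a function $w\in C_c^\infty(B)$ that is **odd in $x_2$**. Changing the sign of $w$ then only reflects it.

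A pattern generates nested balls, called *nodes*, indexed by words in $\{1,\dots,\nu\}$. Fix in advance a set of *active* words, closed under taking prefixes. The node of generation zero is $B$. An active node $Q=o_Q+\kappa^kB$ of generation $k$ receives a sign $\sigma_Q$. Its coordinate $z_Q(x)$ is $(x-o_Q)/\kappa^k$, with the second entry multiplied by $\sigma_Q$. Thus

$$w(z_Q(x))=\sigma_Q\,w\big((x-o_Q)/\kappa^k\big).$$

The children of $Q$ are the interiors of the balls $z_Q^{-1}(B_i)$. Fix $s>r$, and choose the signs one generation at a time by Lemma 8.

**Lemma 9 (Realization).** *Let $F_0\in C_c^\infty(3B)$ and $0<\mu<\kappa^s$. Put*

$$F=F_0+\sum_{k\ge0}\mu^k\sum_{Q\text{ active, of generation }k}w\circ z_Q . \tag{12}$$

*For small $\eta>0$ there is a centrally symmetric, positively curved $C^M$ body whose moment $H$ is a constant multiple of $1+\eta F$ on the sphere. Its radial function tends to $1$ in $C^M$ as $\eta\to0$.*

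*Proof.* The series converges in $C^2$, since $\mu<\kappa^2$. By Lemma 8, its termwise image under $\mathcal C^{-1}$ converges in $C^M$. Following [10, Lem. 2], define

$$\rho^{n+1}=1+\eta\,(\mathcal C1)\,\mathcal C^{-1}F .$$

Then $\rho\to1$ in $C^M$, and $C^2$-closeness to the ball gives convexity and positive curvature. Formula (9) gives the moment. □

## 6 An orbit crossing the nested balls

For small $\kappa$ put $\nu=\lfloor c_d\kappa^{-d}\rfloor$. Choose $c_d<1/8$ so that the convex open set

$$U=\{|x_1|<1/2,\ |x'|<1/2,\ x_2>0\},\qquad x'=(x_2,\dots,x_d),$$

contains $\nu$ disjoint closed balls $o_i+2\kappa\bar B$. Put

$$p_0=-e_1,\qquad q_{i-1}=o_i-\kappa e_1,\qquad p_i=o_i+\kappa e_1\quad(1\le i\le\nu),\qquad q_\nu=e_1 .$$

The next pattern replaces a straight gradient line by a stable tour of the balls $B_i$.

**Lemma 10.** *For $0<\beta\le\kappa^{d-1}$ there is $w\in C_c^\infty(B)$, odd in $x_2$, such that $\psi=x_1+w$ has the following properties.*

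*(i) $\nabla\psi=\beta e_1$ near each $B_i$.*

*(ii) The trajectory $\gamma$ of $\nabla\psi$ from $-e_1$ runs inside $B$ and reaches $e_1$ in finite time. It meets the balls $B_i$ exactly in their diameters $[q_{i-1},p_i]$, in order.*

*(iii) For $0\le i\le\nu$, follow the flow along $\gamma$ from a neighborhood of $p_i$ to the hyperplane $q_i+e_1^\perp$. This map has derivative of norm at most $\kappa/8$ at $p_i$.*

*Proof.* We first move the trajectory off the plane $x_2=0$. Let $b$ be a small nonzero odd smooth function, supported in $\{1/2<|x_1|<3/4\}$ and nonnegative for $x_1<0$. Let $\chi(x')$ be a radial cutoff, equal to one near zero and supported in $\{|x'|<1/4\}$. Start with

$$\psi_0=x_1+x_2\,b(x_1)\chi(x').$$

Near the axis its trajectories solve $dx_2/dx_1=b/(1+x_2b')$, with the other coordinates constant. The right side is odd in $x_1$. So the trajectory from $-e_1$ rises, crosses $U$ along a horizontal segment, descends symmetrically, and reaches $e_1$. Any further correction compactly supported in $U$ can be extended oddly without affecting the half-space $x_2\ge0$.

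Place $\nu$ tiny disjoint balls along the segment. Since $d\ge2$, we can slide them within $U$, one at a time and avoiding each other, to the centers $o_i$. Then inflate them to radius $2\kappa$. These motions extend to a compactly supported diffeomorphism of $U$. The image of the segment is an embedded curve, unchanged near its ends. It meets each enlarged ball exactly in a diameter directed by $e_1$.

Take tubular coordinates $(\ell,y)$ about this curve, using arclength and a parallel normal frame. Choose a smooth $A(\ell)$ with $A'>0$ that equals $x_1$ near the ends and has $A'=\beta$ on the enlarged diameters. This is possible because the total increase is $1$, while the diameters use $4\kappa\beta\nu<1/2$. Choose a smooth $\Lambda(\ell)\ge0$ that vanishes near the ends and on those diameters. Near the curve set

$$\psi=A(\ell)-\tfrac12\Lambda(\ell)|y|^2 .$$

This equals $x_1$ near the ends, and $\beta x_1$ plus a constant inside each enlarged ball. A partition of unity extends it so that (i) holds and $\psi-x_1$ has compact support in $U$.

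In the tube the flow satisfies $\dot y=-\Lambda y$, and $\dot\ell=A'>0$ on the curve. This proves (ii). The derivative in (iii) is $\exp(-\int\Lambda\,d\ell/A')$ times a linear map independent of $\Lambda$, with the integral taken between $p_i$ and $q_i$. Each such arc contains an interval on which $\Lambda$ is unconstrained. Taking it large there proves (iii). □

*Proof of Theorems 2(b) and 1(b).* We have $\alpha(n,M)=1+(d-1)/(\max\{r,d\}-1)$. Choose $r_1>s>\max\{r,d\}$ with $1+(d-1)/(r_1-1)>a$. Put $\beta=\kappa^{r_1-1}$ and $\mu=\beta\kappa<\kappa^s$. Fix $\kappa$ so small that $\nu\ge2$ and

$$\frac{\log(\nu\kappa/\beta)}{\log(1/\beta)}>a. \tag{13}$$

Use the pattern of Lemma 10, and let $F_0=x_1$ on $2B$.

Let $Q_0=B$, and let $Q_{l+1}$ be the last child of $Q_l$. Make every $Q_l$ active. Make the other children of $Q_l$, and their descendants, active through generation $D_l=(l+1)^2$. Let $K$ be the body given by Lemma 9, for an $\eta$ chosen below.

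By (i) and induction, on a neighborhood of a closed active node $Q$ of generation $k$,

$$F=\text{const}+\mu^k\psi\circ z_Q+(\text{terms of proper descendants of }Q). \tag{14}$$

In the coordinate $z_Q$, this neighborhood has a width independent of $Q$. The descendant terms are supported a fixed distance inside the balls $B_i$. They therefore vanish on a fixed neighborhood of the arcs of $\gamma$ from $p_i$ to $q_i$.

By (iii), we can fix $\delta\in(0,1/10)$ with the following property. Every trajectory of $\nabla\psi$ starting within $2\delta$ of $p_i$ comes within $\kappa\delta/2$ of $q_i$ in bounded time. On the way it stays in a fixed compact part of that neighborhood, on which $\nabla\psi\ne0$. We also require (i) to hold within $3\kappa\delta$ of each $B_i$.

*The Lloyd step.* Let $x_j$ be the chart coordinate of $u_j$. By (2) and conformality,

$$x_{j+1}-x_j=\eta\,m_j\nabla F(x_j)+O\big(\eta^2|\nabla F(x_j)|^2\big)+\xi_j,\qquad |\xi_j|\le C_K|t_0|\theta^j .$$

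Here $m_j$ lies between two positive constants. These and the constant in the quadratic term are independent of $\eta$. Suppose that $x_j$ is near an active node $Q$ of generation $k$, off the supports of its descendant terms, and that

$$|\xi_j|\le\eta^2\beta^k . \tag{15}$$

By (14), the points $z_j=z_Q(x_j)$ satisfy

$$z_{j+1}-z_j=\tau_j\big(\nabla\psi(z_j)+O(\eta)\big),\qquad \tau_j=\eta\,m_j(\beta/\kappa)^k\le C\eta . \tag{16}$$

This is an Euler scheme for one fixed vector field, with mesh and relative error $O(\eta)$. By the discrete Gronwall inequality it follows the flow within $O(\eta)$ for any bounded time $\sum\tau_j$, uniformly in $Q$.

Fix $\eta$ so small that the following hold in the coordinate $z_Q$. An iterate within $2\delta$ of $p_i$ leads to one within $\kappa\delta$ of $q_i$. If the $i$th child is inactive, an iterate within $\kappa\delta$ of $q_{i-1}$ leads to one within $2\kappa\delta$ of $p_i$. During both passages, $c\tau_j\le|z_{j+1}-z_j|\le C\tau_j$.

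*Crossing the nodes.* Say that the orbit *enters* a node when it is within $\delta$ of $-e_1$ in the rescaled coordinate of that node. It *leaves* when it is later within $2\delta$ of $e_1$. Assume (15) for the moment. Induction on the depth of the active subtree shows that an orbit entering an active node with finitely many active descendants enters and leaves each child in turn. It then leaves the node. Likewise, an orbit entering $Q_l$ crosses the first $\nu-1$ children and enters $Q_{l+1}$. Call this passage stage $l$.

During stage $l$, each step satisfies $|x_{j+1}-x_j|\ge c\beta^{D_l}$. The orbit crosses $(\nu-1)\nu^{D_l-l-1}$ nodes of generation $D_l$. By (16), each crossing takes at least $c(\kappa/\beta)^{D_l}$ steps. So stage $l$ lasts at least

$$n_l=c\,\nu^{-l}(\nu\kappa/\beta)^{D_l}$$

steps.

Start with any pair of distinct interior sites for which $|x_0+e_1|<\delta$ and $|t_0|$ is sufficiently small. These pairs form a nonempty open set. We check (15) by induction on the stage. It holds in stage zero when $|t_0|$ is small. In stage $l\ge1$ we have $j\ge n_{l-1}$ and $k\le D_l$. Since

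$$\sup_l\theta^{n_{l-1}}\beta^{-D_l}<\infty,$$

one bound on $|t_0|$ serves for all stages. For the equal-mass rule $\xi_j=0$.

The updated sites stay a fixed distance apart, so $|Y_{j+1}-Y_j|\ge c|x_{j+1}-x_j|$. Thus all steps through the end of stage $l$ have size at least $c_0\beta^{D_l}$, for some $c_0>0$. Given small $\varepsilon$, take the largest $l$ with $c_0\beta^{D_l}\ge\varepsilon$. Then $T(\varepsilon)\ge n_l$. Since $D_{l+1}/D_l\to1$ and $l/D_l\to0$,

$$\liminf_{\varepsilon\to0}\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\log(\nu\kappa/\beta)}{\log(1/\beta)} .$$

By (13) this proves Theorem 2(b). Theorem 1(b) follows because $\alpha(n,2)=2$ for $n\ge8$. □

## 7 The threshold for stationary continua

*Proof of Theorem 3.* By Lemma 4, the stationary pairs of either rule are exactly the pairs $\pm H(u)u$ with $\nabla_SH(u)=0$. Such a pair has error $\mathbb E|X|^2-H(u)^2$.

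For (a), we use the theorem of Bourgain, Korobkov and Kristensen [2]. It implies that the critical values of a $C^1$ function in $W^{d,1}_{\rm loc}(\mathbb R^d)$ form a null set. If $n\le7$, Proposition 5 gives an order greater than $d$, and summing (3) gives $H\in W^{d,1}$. If $\rho\in C^M$ and $n\le2M+4$, then $r\ge d$. In that case (9) and (11) give $H\in W^{d,2}\subset W^{d,1}$. The errors on a connected set form an interval, which must therefore be a point.

For (b), we have $r<d$. Choose $r<s<d$, and take $\kappa$ so small that $\mu=1/\nu<\kappa^s$. Keep the balls and the curve $\gamma$ of Lemma 10, but change the function. Let $\phi$ be smooth, equal to zero on $(-\infty,-1/4]$ and to one on $[1/4,\infty)$. Prescribe

$$\psi=\frac{i-1+\phi\big((x-o_i)_1/\kappa\big)}{\nu}\ \text{ near }B_i,\qquad \psi=\frac i\nu\ \text{ near the arc from }p_i\text{ to }q_i .$$

These prescriptions agree at the junctions. They equal $\phi(x_1)$ near the part of $\gamma$ outside a compact subset of $U$. So $\psi-\phi(x_1)$ extends to a smooth function compactly supported in $U$. Let $w$ be its odd extension. Take $F_0=\phi(x_1)$ on $2B$, make every node active, and apply Lemma 9.

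Let $Z_k$ be the union of the closed nodes of generation $k$ and the connecting arcs of all earlier nodes. These sets are decreasing continua containing $\pm e_1$. Their intersection $Z$ is therefore a continuum containing $\pm e_1$.

Near a closed node $Q$ of generation $k$, the sum of the terms of (12) before that generation is a constant plus $\nu^{-k}\phi((z_Q)_1)$. Hence $F$ is locally constant near every connecting arc. Any other point of $Z$ lies in a closed node of each generation. There the partial sums have gradients $O((\nu\kappa)^{-k})$, which tend to zero. Thus $\nabla F=0$ on $Z$, while $F(-e_1)=0$ and $F(e_1)=1$. The pairs $\pm H(u)u$ with $u\in Z$ form the required continuum. □

## Use of artificial intelligence

An AI model chose the question, developed the proofs and wrote this text, starting from [10]. The arguments have not been formalized or reviewed by a human mathematician.

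## References

[1] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, MSRI Publ. 31, Cambridge Univ. Press, 1997, 1–58. (Lecture 5 contains Brunn's theorem.)

[2] J. Bourgain, M. V. Korobkov and J. Kristensen, On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$, *J. Reine Angew. Math.* 700 (2015), 93–112.

[3] L. Brandolini, S. Hofmann and A. Iosevich, Sharp rate of average decay of the Fourier transform of a bounded set, *Geom. Funct. Anal.* 13 (2003), 671–680.

[4] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, Amer. Math. Soc., 2014.

[5] S. Bubeck and R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, *Math. Oper. Res.* 44 (2019), 264–276.

[6] *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization*, arXiv:2612.42959.

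[7] H. Groemer, *Geometric Applications of Fourier Series and Spherical Harmonics*, Cambridge Univ. Press, 1996.

[8] M. Journée, Y. Nesterov, P. Richtárik and R. Sepulchre, Generalized power method for sparse principal component analysis, *J. Mach. Learn. Res.* 11 (2010), 517–553.

[9] B. Klartag, On convex perturbations with a bounded isotropic constant, *Geom. Funct. Anal.* 16 (2006), 1274–1290.

[10] *Nonconvergence of two-site population Lloyd iteration in every dimension from three onward*, manuscript.

[11] C. M. Petty, Centroid surfaces, *Pacific J. Math.* 11 (1961), 1535–1547.

[12] M. Pokojovy, J. M. Jobe and S. Lacoste-Julien, Lloyd's $K$-means clustering algorithm is Frank–Wolfe in disguise, arXiv:2607.25190 (2026).

[13] L. Portales, E. Cazelles and E. Pauwels, On the sequential convergence of Lloyd's algorithms, *Math. Oper. Res.* 51 (2026), 1120–1138. arXiv:2405.20744.

[14] R. Salem and A. Zygmund, Some properties of trigonometric series whose terms have random signs, *Acta Math.* 91 (1954), 245–301.

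[15] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935), 514–517.

[16] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264 (1983), 495–515.

[17] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
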